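\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ind}[1]{\mathbf{1}(#1)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Error Threshold for Efficiently Learning Influencer Sets from All-But-$\kappa$ Opinion Dynamics, Assuming $\NP\neq\RP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under all-but-$\kappa$ dynamics, an agent changes opinion when at most $\kappa$ of its influencers agree with it. Chistikov, Estrada, Paterson and Turrini showed how to PAC learn an influencer set in time $n^{d+O(1)}$ when the agent has $d$ influencers among $n$ candidates. We determine how much accuracy must be given up to remove $d$ from the exponent. For every fixed $\kappa\geq1$, the answer is an explicit Poisson tail $\eps_\kappa$, with $\eps_1\approx0.3244$. Firstly, for any $\eps>\eps_\kappa$, an influencer set with error at most $\eps$ can be learned in polynomial time, whatever $d$ is. Secondly, for any $\eps<\eps_\kappa$, such a set cannot be learned in polynomial time unless $\NP=\RP$, nor in time $T(d)\,n^{o(d)}$ under randomised Gap-ETH. Finally, if the learner may output a threshold of its choice along with the set, then, unless $\NP=\RP$, the best polynomial-time advantage over random guessing is $(1+o(1))/\sqrt{8\pi\kappa}$ as $\kappa\to\infty$. All bounds are for worst-case distributions of opinions.
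\end{abstract}

\noindent\textbf{Keywords:} Social Networks, Proper PAC Learning, Threshold Dynamics, Randomised Rounding, Hardness of Approximation

\section{Introduction}

A handful of allies can be enough for a person to hold on to an unpopular opinion. An observer who sees when people give in and when they hold out gains information about whom they listen to. Turning this information into a network matters because many questions about a population, such as whom a campaign should approach, are questions about its connections.

Chistikov, Estrada, Paterson and Turrini \cite{CEPT} model this behaviour with the \emph{all-but-$\kappa$} protocol and treat network inference as a probably approximately correct (PAC) learning task. They solve the case $\kappa=0$ in polynomial time. For $\kappa\geq1$, they fit $m$ examples by exhaustive search in time $O(m\,n^{d+1})$, where $d$ is the number of true influencers. Their hardness theorem concerns majority dynamics, and they give no lower bound for a fixed $\kappa$.

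Exhaustive search is out of reach even for agents with a few dozen influencers. One would then settle for a network that explains most of the observed updates. How large a fraction can a faster algorithm explain?

\subsection{Our Contribution.}

For $\kappa\geq1$, let $\lambda_\kappa>0$ and $\eps_\kappa$ be the unique numbers satisfying
\begin{equation}\label{eq:threshold}
\PP[\Poi(\kappa\lambda_\kappa)>\kappa]\;=\;\PP[\Poi((\kappa+1)\lambda_\kappa)\leq\kappa]\;=\;\eps_\kappa .
\end{equation}
We give a polynomial-time algorithm that learns an influencer set with any error above $\eps_\kappa$, with no bound on $d$ (Theorem~\ref{thm:upper}). It solves a linear program, multiplies the \emph{odds} of each agent by about $\lambda_\kappa$, and rounds. Its analysis rests on a sharp comparison between tilted Bernoulli sums and Poisson variables (Proposition~\ref{prop:tilt}).

We then prove the matching lower bound (Theorem~\ref{thm:lower}). Unless $\NP=\RP$, no polynomial-time learner that outputs an influencer set can guarantee a fixed error below $\eps_\kappa$, although a set with error zero exists. Under randomised Gap-ETH, time $T(d)\,n^{o(d)}$ does not suffice either, so the exponent in \cite{CEPT} is optimal up to a constant factor at every positive error below the threshold. For $\kappa=1$, this means that $67\%$ accuracy takes polynomial time, while for $68\%$ the exponent must grow linearly with $d$.

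The authors of \cite{CEPT} also raise the setting where the protocol is unknown. Within the all-but-$\kappa$ family, our algorithm extends to this setting. We show that, under the same assumptions, the freedom to output a different threshold gains nothing to first order for large $\kappa$ (Theorem~\ref{thm:free} and Corollary~\ref{cor:free}).

\subsection{Related Literature.}

All-but-$\kappa$ rules are negations of the Boolean threshold functions of Pitt and Valiant \cite{PV}, who proved that this class is not efficiently learnable by its own members unless $\NP=\RP$. Qiu et al.\ \cite{Qiu} proved similar hardness for threshold systems on undirected graphs and gave an efficient learner for bounded in-degree. These lower bounds, like the one in \cite{CEPT}, come from fitting a sample exactly, so they rule out only inverse-polynomial error. If the output need not be a network, the rules can be learned as weighted halfspaces, for instance by Winnow \cite{Littlestone}. Our lower bounds therefore have to depend on the form of the output.

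The closest tight results concern coverage. Feige \cite{Feige} established the threshold $1-1/e$ for maximum coverage, and Guruswami and Trevisan \cite{GT} the threshold $1/e$ for satisfiable exact hitting set. Poisson expectations give the thresholds for multi-coverage and other concave objectives \cite{BFGG,DMMS,BFF}. The last two papers also obtain running-time bounds from the work of Manurangsi \cite{Man}. We follow their scheme of linear programming on one side and Label Cover on the other, and our examples are a sampled form of the partition systems in \cite{Feige,BFGG,BFF}.

Two features of opinion dynamics call for further ideas. The objective is a step function that penalises both too many and too few agreeing agents, so the convex-order argument of \cite{BFGG,BFF} does not apply and linear rounding is not optimal (Example~\ref{ex:linear}). Also, the learner has no budget on the number of influencers, whereas the concave coverage reductions use a budget to keep lists of labels short. We know of no earlier determination of the optimal error for any $\kappa\geq1$.

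\subsection{Paper Structure}

Section~\ref{sec:prelim} sets up the learning problem and describes the constants $\eps_\kappa$. Section~\ref{sec:upper} presents the \texttt{Tilt} algorithm, and Section~\ref{sec:lower} the matching hardness result. Section~\ref{sec:free} treats unknown protocols, and Section~\ref{sec:discussion} lists open questions. The probabilistic inequalities are proved in Appendix~\ref{app:proofs}, and the Label Cover instances are constructed in Appendix~\ref{app:tests}.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Social Networks.}

We use the model of \cite{CEPT}. A target agent $i$ has an unknown \emph{influencer set} $G_i\subseteq N=[n]$ of size $d$. A \emph{labelling} records, for each agent in $N$, whether it agrees with agent $i$. We identify a labelling with the set $A\subseteq N$ of agents who agree. For $F\subseteq N$, the all-but-$\kappa$ protocol is the boolean sentence
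\[
f^{\leq\kappa}(A,F):=\ |A\cap F|\leq\kappa .
\]
We call $A$ \emph{changing} if $f^{\leq\kappa}(A,G_i)$ is true, and \emph{non-changing} otherwise.

\subsection{PAC Learning.}

The learner receives independent labellings from an unknown distribution $\mathcal D$, each marked as changing or non-changing. The \emph{error} of $F\subseteq N$ is
\[
\PP_{A\sim\mathcal D}\bigl[f^{\leq\kappa}(A,F)\neq f^{\leq\kappa}(A,G_i)\bigr].
\]

\begin{definition}
An \emph{$\eps$-learner} for $f^{\leq\kappa}$ is a randomised algorithm that, for every $n$, $G_i$ and $\mathcal D$, outputs with probability at least $2/3$ a set $F\subseteq N$ of error at most $\eps$.
\end{definition}

The size of $F$ is unrestricted, and our lower bounds hold even if the learner is told $d$. \emph{Randomised Gap-ETH} asserts that, for some $c>0$, no randomised algorithm running in time $2^{o(v)}$ distinguishes satisfiable $v$-variable 3-CNF formulas from those in which every assignment violates a $c$ fraction of the clauses.

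\subsection{The Threshold Constants.}

Throughout, $\kappa\geq1$ is an integer. Let $\Gamma$ be a sum of $\kappa+1$ independent exponential variables of mean $1$. Its density is $x^\kappa e^{-x}/\kappa!\leq1$. Define
\begin{align*}
a(\lambda)&:=\PP[\Poi(\kappa\lambda)>\kappa]=\PP[\Gamma\leq\kappa\lambda],\\
b(\lambda)&:=\PP[\Poi((\kappa+1)\lambda)\leq\kappa]=\PP[\Gamma>(\kappa+1)\lambda].
\end{align*}
Both functions are $(\kappa+1)$-Lipschitz. Since $a$ increases strictly from $0$ to $1$ and $b$ decreases strictly from $1$ to $0$, Equation~\eqref{eq:threshold} has a unique solution. The first values, rounded, are
\[
\begin{array}{c|ccc}
\kappa&1&2&3\\\hline
\lambda_\kappa&1.164&1.084&1.056\\
\eps_\kappa&0.324&0.369&0.391
\end{array}
\]

\begin{proposition}\label{prop:constants}
For every $\kappa\geq1$, we have $1<\lambda_\kappa\leq1+\frac1{5\kappa}$. As $\kappa\to\infty$,
\[
\eps_\kappa=\frac12-\frac{1+o(1)}{\sqrt{8\pi\kappa}} .
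\]
\end{proposition}

\section{Efficient Learning Above the Threshold}\label{sec:upper}

Call $w\in[0,1]^N$ a \emph{fractional influencer set} for a sample if
\begin{equation}\label{eq:lp}
\sum_{j\in A}w_j\leq\kappa\ \text{ for each changing }A,\qquad
\sum_{j\in A}w_j\geq\kappa+1\ \text{ for each non-changing }A .
\end{equation}
The indicator of $G_i$ satisfies \eqref{eq:lp}, so linear programming finds such a $w$. The difficulty lies in rounding it to a set.

\begin{example}\label{ex:linear}
Let $\kappa=1$ and select each agent independently with probability $\min\{1,\lambda w_j\}$. Consider a non-changing labelling whose weight $2$ is spread evenly over many agents. It is misclassified with probability tending to $b(\lambda)$, so reaching error $\eps_1$ requires $\lambda\geq\lambda_1$. But then a changing labelling made of two agents of weight $1/2$ is misclassified with probability at least $\lambda_1^2/4>0.338>\eps_1$. No choice of $\lambda$ handles both.
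\end{example}

We scale the odds instead, and select agent $j$ with probability $g_\lambda(w_j)$, where
\[
g_\lambda(w):=\frac{\lambda w}{1-w+\lambda w}.
\]
For the relevant values of $\lambda$, thinly spread weights then become the worst case for both kinds of labelling.

\begin{proposition}\label{prop:tilt}
Let $1\leq\lambda\leq1+\frac1{5\kappa}$ and $w_1,\dots,w_n\in[0,1]$. Let $X$ be a sum of independent variables $\Ber(g_\lambda(w_j))$.
\begin{enumerate}
\item[(i)] If $\sum_jw_j\leq\kappa$, then $\PP[X>\kappa]\leq a(\lambda)$.
\item[(ii)] If $\sum_jw_j\geq\kappa+1$, then $\PP[X\leq\kappa]\leq b(\lambda)$.
\end{enumerate}
\end{proposition}

Some upper bound on $\lambda$ is necessary. For $\kappa=1$, one agent of weight $1$ together with a thinly spread weight $1$ gives $\PP[X\leq1]\to e^{-\lambda}$, which exceeds $b(\lambda)$ when $\lambda\geq1.26$. Proposition~\ref{prop:constants} places $\lambda_\kappa$ inside the range where the comparison holds.

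\begin{algorithm}[ht]
\caption{\texttt{Tilt} algorithm}
\textbf{Input:} $n$, $\kappa$, parameters $\eta,\delta\in(0,\frac12)$ and access to examples.\\
\textbf{Output:} An influencer set $F\subseteq N$.
\begin{algorithmic}[1]
\State Draw $m:=\lceil2\eta^{-2}(n\ln2+\ln(2/\delta))\rceil$ examples and solve \eqref{eq:lp} for $w$.
\State Set $J:=\lceil2/\eta\rceil$.
\For{$\lambda\in\{1+k/(5\kappa J):k=0,\dots,J\}$}
\State Draw $\lceil4\eta^{-1}\ln(2/\delta)\rceil$ sets, including each $j$ independently with probability $g_\lambda(w_j)$.
\EndFor
\State \textbf{return} a drawn set that misclassifies the fewest examples.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\kappa\geq1$, $G_i\subseteq N$ and $\mathcal D$, the \texttt{Tilt} algorithm returns a set of error at most $\eps_\kappa+\eta$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $\kappa$, $1/\eta$ and $\log(1/\delta)$.
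\end{theorem}

\begin{proof}
The running time is clear. By Proposition~\ref{prop:constants} and the Lipschitz bound, some $\lambda$ in the loop satisfies $\max\{a(\lambda),b(\lambda)\}\leq\eps_\kappa+\eta/4$. Fix the sample and apply Proposition~\ref{prop:tilt} to $(w_j)_{j\in A}$ for each example $A$. A set drawn with this $\lambda$ has expected sample error at most $\eps_\kappa+\eta/4$. By Markov's inequality, its sample error exceeds $\eps_\kappa+\eta/2$ with probability at most
\[
\frac{\eps_\kappa+\eta/4}{\eps_\kappa+\eta/2}\leq1-\frac\eta4 .
\]
Hence the returned set has sample error at most $\eps_\kappa+\eta/2$, except with probability $\delta/2$. By Hoeffding's concentration inequality, the probability that some subset of $N$ has error more than $\eta/2$ above its sample error is at most $2^ne^{-m\eta^2/2}\leq\delta/2$.
\end{proof}

\section{Hardness for Learning Below the Threshold}\label{sec:lower}

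The constant $\eps_\kappa$ is also the minimax error for deciding whether a Poisson process has rate $\kappa$ or $\kappa+1$ from its first $\kappa+1$ arrivals. We build examples on which every influencer set that fails to solve a Label Cover instance behaves like such a decision rule. As the learner may output arbitrarily many agents, we need a soundness condition that applies to lists of any length.

\begin{definition}
A \emph{$t$-ary test} consists of a set $U$ of variables, a finite non-empty alphabet $\Sigma_u$ for each $u\in U$, and a multiset of \emph{constraints}. A constraint lists distinct variables $u_1,\dots,u_t$ and maps $\psi_j$ from $\Sigma_{u_j}$ to a common finite set. The test is \emph{satisfiable} if some assignment $(\sigma_u)_{u\in U}$ has $\psi_1(\sigma_{u_1})=\dots=\psi_t(\sigma_{u_t})$ in every constraint.
\end{definition}

\begin{definition}
Given lists $F_u\subseteq\Sigma_u$, a constraint is \emph{$L$-colliding} if all the images $\psi_j(F_{u_j})$ have fewer than $L$ elements and two of them intersect. A test is \emph{$(L,\eta)$-scattered} if, for every choice of lists, at most an $\eta$ fraction of its constraints are $L$-colliding.
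\end{definition}

\begin{proposition}\label{prop:tests}
Fix integers $t,L\geq2$ and $\eta\in(0,1)$. Distinguishing satisfiable $t$-ary tests from $(L,\eta)$-scattered ones
\begin{enumerate}
\item[(i)] is $\NP$-hard, and
\item[(ii)] under randomised Gap-ETH, cannot be done in randomised time $T(|U|)\,M^{o(|U|)}$ for any function $T$, where $M$ is the size of the test.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:tests} derives this from the theorems of Raz \cite{Raz} and Manurangsi \cite{Man}.

\subsection{From Tests to Labellings}

Fix an integer $q\geq2(\kappa+1)^2$ and set
\[
t:=q^2,\qquad L:=q^3,\qquad \zeta:=2(\kappa+1)^2/q .
\]
Given a $t$-ary test, create an agent $(u,\sigma)$ for each $u\in U$ and $\sigma\in\Sigma_u$. A set $F$ of agents defines the lists $F_u:=\{\sigma:(u,\sigma)\in F\}$.

Given a constraint, draw an independent, uniformly random ordering of $[t]$ for each value $\tau$ taken by its maps. Let $I_\tau(s)$ be the set of the first $s$ indices in that ordering. For $0\leq s\leq\kappa+1$, define the labelling
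\[
A_s:=\bigl\{(u_j,\sigma):\ j\in[t],\ \sigma\in\Sigma_{u_j},\ j\in I_{\psi_j(\sigma)}(s)\bigr\}.
\]
If $(\sigma_u)$ satisfies the test, then all the $\psi_j(\sigma_{u_j})$ equal a single value $\tau$. Therefore,
\begin{equation}\label{eq:complete}
|A_s\cap\{(u,\sigma_u):u\in U\}|=|I_\tau(s)|=s .
\end{equation}
On a constraint that is not colliding, the count is either very large or nearly compound Poisson.

\begin{proposition}\label{prop:dichotomy}
Fix a set $F$ of agents and a constraint that is not $L$-colliding for its lists. Write $S_s:=|A_s\cap F|$. Then one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1-\zeta$, we have $S_s-S_{s-1}>\kappa$ for all $s=1,\dots,\kappa+1$.
\item[(b)] There are $\mu\geq0$ and i.i.d.\ positive integer \emph{marks} $\xi_1,\xi_2,\dots$ such that, for every $s\leq\kappa+1$, the law of $S_s$ is within total variation distance $\zeta$ of that of
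\[
C_s:=\xi_1+\dots+\xi_{N_s},
\]
where $N_s\sim\Poi(\mu s)$ is independent of the marks.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W:=\bigcup_j\psi_j(F_{u_j})$. For each $\tau\in W$, fix an index $j(\tau)$ whose image contains $\tau$.

Suppose $|W|\geq L$. The increment $S_s-S_{s-1}$ is at least the number of $\tau\in W$ whose ordering has $j(\tau)$ in position $s$. This number is $\Bin(|W|,1/t)$, with mean at least $q\geq2\kappa$. By Chebyshev's inequality, it is at most $\kappa$ with probability at most $4/q$. Since $4(\kappa+1)/q\leq\zeta$, case (a) holds.

Suppose $|W|<L$. The constraint is not colliding, so its images are pairwise disjoint. Let $m_\tau\geq1$ be the number of symbols in $F_{u_{j(\tau)}}$ that map to $\tau$. Then $S_s=\sum_{\tau\in W}m_\tau B_\tau$, where the $B_\tau:=\Ind{j(\tau)\in I_\tau(s)}$ are independent $\Ber(s/t)$ variables.

The distance between $\Ber(x)$ and $\Poi(x)$ is $x(1-e^{-x})\leq x^2$. So, as in Le Cam's inequality, replacing every $B_\tau$ by an independent $\Poi(s/t)$ moves the law by at most $Ls^2/t^2\leq\zeta$. The result has the law of $C_s$, with $\mu=|W|/t$ and marks distributed as $m_\tau$ for a uniform $\tau\in W$. If $W$ is empty, the marks can be arbitrary.
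\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $\kappa\geq1$ and $\eps<\eps_\kappa$.
\begin{enumerate}
\item[(i)] Unless $\NP=\RP$, no $\eps$-learner for $f^{\leq\kappa}$ runs in polynomial time.
\item[(ii)] Under randomised Gap-ETH, no $\eps$-learner for $f^{\leq\kappa}$ runs in time $T(d)\,n^{o(d)}$, for any function $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $p\in(0,1)$ by
\[
p\,\kappa^{\kappa+1}e^{\lambda_\kappa}=(1-p)(\kappa+1)^{\kappa+1}.
\]
Let $s=\kappa$ with probability $p$, and $s=\kappa+1$ otherwise.

Consider first the problem of guessing $s$ from the first $\kappa+1$ arrival times of a Poisson process of rate $s$. If the last of these times is $x$, their likelihood is $s^{\kappa+1}e^{-sx}$. By the choice of $p$, the Bayes rule guesses $\kappa$ exactly when $x>\lambda_\kappa$. Since $sx$ has the law of $\Gamma$, this rule errs with probability
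\[
p\,a(\lambda_\kappa)+(1-p)\,b(\lambda_\kappa)=\eps_\kappa .
\]
Every rule, randomised or not, thus errs with probability at least $\eps_\kappa$. Applying this to the rule that always guesses $\kappa+1$ gives $p\geq\eps_\kappa$.

Now take a $t$-ary test. To generate an example, draw $s$ as above and a uniformly random constraint. Output $A_s$, marked as changing if and only if $s=\kappa$.

\emph{Satisfiable tests.} By \eqref{eq:complete}, the examples follow the protocol $f^{\leq\kappa}$ for an influencer set of size $d=|U|$.

\emph{Scattered tests.} Suppose the test is $(L,1/q)$-scattered. Fix any set $F$ and condition on a constraint that is not colliding. In case (a) of Proposition~\ref{prop:dichotomy}, we have $S_\kappa>\kappa$ with probability at least $1-\zeta$. So $F$ errs with probability at least $p-\zeta\geq\eps_\kappa-\zeta$.

In case (b), view $N_s$ as the number of arrivals in $[0,\mu]$ of a Poisson process of rate $s$. Every mark is at least $1$, so the event $C_s\leq\kappa$ is determined by the first $\kappa+1$ arrival times and the marks. The marks are independent of $s$. Guessing $\kappa$ when $C_s\leq\kappa$ is therefore a randomised rule of the kind considered above, and $F$ again errs with probability at least $\eps_\kappa-\zeta$.

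Averaging over the constraints, every $F$ errs with probability at least $\eps_\kappa-\zeta-1/q$. To sample efficiently, replace $p$ by a fixed dyadic rational within $1/q$ of it. This costs at most another $1/q$. Choose the constant $q$ so large that $\eps':=\eps_\kappa-\zeta-2/q>\eps$.

\emph{The reduction.} Run the learner on these examples with $d=|U|$, rejecting if it exceeds its time bound or returns no set. Estimate the error of its output on a constant number of fresh examples, and accept if the estimate is below $(\eps+\eps')/2$. For a large enough constant, satisfiable tests are accepted with probability at least $0.6$ and scattered tests with probability at most $0.1$.

By Proposition~\ref{prop:tests}(i), a polynomial-time learner gives $\NP\subseteq\mathbf{BPP}$, which implies $\NP=\RP$ \cite{Ko}. Since $n$ is at most the size of the test, a learner running in time $T(d)\,n^{o(d)}$ contradicts Proposition~\ref{prop:tests}(ii).
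\end{proof}

\begin{cor}
Assume $\NP\neq\RP$. For every $\kappa\geq1$, the infimum of the $\eps$ for which $f^{\leq\kappa}$ has a polynomial-time $\eps$-learner is $\eps_\kappa$.
\end{cor}

\section{Learning When the Protocol Is Unknown}\label{sec:free}

A learner that does not know $\kappa$ must output a threshold together with a set. A \emph{free $\eps$-learner} is defined like an $\eps$-learner, except that it outputs $F\subseteq N$ and any integer $K\geq0$, and predicts with $f^{\leq K}(\cdot,F)$. Up to negation, this is the hypothesis class of \cite{PV}.

Theorem~\ref{thm:upper} carries over without knowledge of $\kappa\geq1$. Run \texttt{Tilt} on one sample for every $K\in[n]$ for which \eqref{eq:lp} is feasible, and return the best pair. Thresholds above $n$ define the same rule as $n$. There are at most $n2^n\leq4^n$ pairs, so doubling the sample size preserves the guarantee $\eps_\kappa+\eta$.

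The lower bound needs new examples, because a large $K$ lets the hypothesis observe many arrivals of the Poisson process. We make $s$ independent of whether the opinion changes, and let one auxiliary agent decide the outcome.

\begin{theorem}\label{thm:free}
Fix integers $1\leq r\leq\kappa$ and
\[
\eps<\frac12-\frac1{\sqrt{8\pi(\kappa+1-r)}}-\frac3{2r}.
\]
Then statements (i) and (ii) of Theorem~\ref{thm:lower} hold for free $\eps$-learners, even ones that are told $\kappa$.
\end{theorem}

\begin{proof}
Write $\kappa_0:=\kappa+1-r$ and add agents $z_1,\dots,z_r$ to those built from the test. To generate an example, draw a constraint and $k\in[r]$ uniformly, and set $s_k:=\kappa+1-k\in[\kappa_0,\kappa]$. With probability $1/2$ each, output
\[
A_{s_k}\cup\{z_1,\dots,z_{k-1}\}\ \text{ as changing},\qquad\text{or}\qquad
A_{s_k}\cup\{z_1,\dots,z_k\}\ \text{ as non-changing}.
\]
If the test is satisfiable, then by \eqref{eq:complete} the satisfying assignment together with $z_1,\dots,z_r$ realises these examples, with $d=|U|+r$.

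Suppose the test is $(L,1/q)$-scattered. Fix $(F,K)$ and condition on a constraint that is not colliding. Let $K_k:=K-|F\cap\{z_1,\dots,z_{k-1}\}|$. The two labellings above receive different predictions only if $z_k\in F$ and $S_{s_k}=K_k$. The conditional error is therefore
\[
\frac12-\frac H{2r},\qquad\text{where}\quad H:=\sum_{k:\,z_k\in F}\PP[S_{s_k}=K_k].
\]
The targets $K_k$ in this sum are distinct and differ by less than $\kappa$. We claim that
\begin{equation}\label{eq:hits}
H\leq3+\frac r{\sqrt{2\pi\kappa_0}}+r\zeta .
\end{equation}
In case (a) of Proposition~\ref{prop:dichotomy}, at most one of the events in the sum occurs, except with probability $\zeta$. So $H\leq1+r\zeta$.

In case (b), replace each $S_{s_k}$ by $C_{s_k}$ at a total cost of $r\zeta$, and fix a common sequence of marks. Its partial sums increase strictly. Each event $C_{s_k}=K_k$ is then either impossible or of the form $N_{s_k}=\nu_k$, and the integers $\nu_k$ are distinct. It remains to bound $\sum_kP_{\nu_k}(\mu s_k)$, where $P_\nu(x):=e^{-x}x^\nu/\nu!$.

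If $\mu=0$, the sum is at most $1$. Otherwise, we use that $P_\nu(x)$ increases for $x<\nu$ and decreases for $x>\nu$, and that $P_\nu(\nu)\leq(2\pi\nu)^{-1/2}$ for $\nu\geq1$ by Stirling's bound.

If $\mu\geq1$, then each $x=\mu s_k$ is at least $\kappa_0$. As $\lfloor x\rfloor$ is a mode of $\Poi(x)$, each term is at most $P_{\lfloor x\rfloor}(x)\leq(2\pi\kappa_0)^{-1/2}$, and there are at most $r$ terms.

If $0<\mu<1$, set $x_0:=\mu\kappa_0$ and $x_1:=\mu\kappa$. The terms with $\nu_k\leq x_0$ add up to at most $\sum_\nu P_\nu(x_0)=1$. Likewise, those with $\nu_k\geq x_1$ add up to at most $1$. The rest contribute at most
\[
\sum_{x_0<\nu<x_1}\frac1{\sqrt{2\pi\nu}}\leq1+\frac{x_1-x_0}{\sqrt{2\pi x_0}}\leq1+\frac r{\sqrt{2\pi\kappa_0}} .
\]
This proves \eqref{eq:hits}. Averaging over the constraints, every pair $(F,K)$ errs with probability at least
\[
\frac12-\frac1{\sqrt{8\pi\kappa_0}}-\frac3{2r}-\zeta-\frac1q ,
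\]
which exceeds $\eps$ for large $q$. The reduction concludes as in Theorem~\ref{thm:lower}.
\end{proof}

Taking $r=\lceil\kappa^{3/4}\rceil$ and comparing with Proposition~\ref{prop:constants} gives matching first-order terms.

\begin{cor}\label{cor:free}
Assume $\NP\neq\RP$. The infimum of the $\eps$ for which $f^{\leq\kappa}$ has a polynomial-time free $\eps$-learner is $\frac12-(1+o(1))/\sqrt{8\pi\kappa}$ as $\kappa\to\infty$.
\end{cor}

\section{Discussion}\label{sec:discussion}

Assuming $\NP\neq\RP$, unanimity is the only all-but-$\kappa$ protocol for which influencer sets of unbounded size can be learned efficiently to arbitrary accuracy. For $\kappa\geq1$, the \texttt{Tilt} algorithm approaches the best possible error. Under randomised Gap-ETH, any lower error requires an exponent of the same order as that of the exhaustive search in \cite{CEPT}.

Several questions remain. We do not settle whether the error $\eps_\kappa$ itself is attainable in polynomial time. For free learners, our bounds match only asymptotically, and we do not know the threshold for $\kappa=1$. The threshold may also change if the learner must output at most $d$ influencers. Finally, our hard distributions correlate the agents' opinions strongly, and it would be useful to know how much independence is needed to get below $\eps_\kappa$.

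\appendix

\section{Full Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
Choi \cite{Choi} proved that the median $M$ of $\Gamma$ satisfies $\kappa+\frac23<M\leq\kappa+\ln2$. The density of $\Gamma$ decreases on $[\kappa,\infty)$, and $[\kappa,M]$ is longer than $[M,\kappa+1]$. Hence
\[
b(1)-a(1)=\PP[\kappa<\Gamma\leq M]-\PP[M<\Gamma\leq\kappa+1]>0,
\]
and $\lambda_\kappa>1$.

For the upper bound, let $\lambda:=1+\frac1{5\kappa}$, $c:=\lambda\sqrt{\kappa(\kappa+1)}$ and $y_0:=\frac12\ln(1+1/\kappa)$. Thus $ce^{-y_0}=\kappa\lambda$ and $ce^{y_0}=(\kappa+1)\lambda$. We have $c^2=\kappa^2+1.4\kappa+0.44+0.04/\kappa$ and $M^2\leq\kappa^2+1.387\kappa+0.481$, so
\[
c^2-M^2\geq0.013\kappa+0.04/\kappa-0.041\geq2\sqrt{0.00052}-0.041>0 .
\]
It follows that $\PP[\Gamma\leq c]\geq\PP[\Gamma>c]$.

The density of $\ln(\Gamma/c)$ at $y$ is proportional to $\exp((\kappa+1)y-ce^y)$. The logarithm of the ratio of its values at $y$ and $-y$ is $2(\kappa+1)y-2c\sinh y$. This function is concave on $[0,y_0]$ and vanishes at $0$. At $y_0$ it equals
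\[
(\kappa+1)\ln(1+1/\kappa)-\lambda\geq\frac{2(\kappa+1)}{2\kappa+1}-\lambda>0 .
\]
So it is nonnegative on $[0,y_0]$, which gives $\PP[\kappa\lambda<\Gamma\leq c]\leq\PP[c<\Gamma\leq(\kappa+1)\lambda]$. Subtracting this from $\PP[\Gamma\leq c]\geq\PP[\Gamma>c]$ yields $a(\lambda)\geq b(\lambda)$, that is, $\lambda_\kappa\leq\lambda$.

Finally, $1-2\eps_\kappa=\PP[\kappa\lambda_\kappa<\Gamma\leq(\kappa+1)\lambda_\kappa]$. This interval has length $1+o(1)$ and lies in $[\kappa,\kappa+2]$, where the density is $(1+o(1))/\sqrt{2\pi\kappa}$ by Stirling's formula.
\end{proof}

The \emph{$\lambda$-tilt} of a law $(y_k)_{k\geq0}$ is the law proportional to $(\lambda^ky_k)_{k\geq0}$. Tilting commutes with convolution. It sends $\Ber(w)$ to $\Ber(g_\lambda(w))$ and $\Poi(w)$ to $\Poi(\lambda w)$.

\begin{proof}[Proof of Proposition~\ref{prop:tilt}(i)]
Appending weights can only increase $X$, so assume $\sum_jw_j=\kappa$. Then $X$ is the tilt of a sum $Y$ of independent variables $\Ber(w_j)$.

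Hoeffding \cite[Theorem 5]{Hoeffding} showed that a sum $Y$ of $n$ independent Bernoulli variables with mean $\mu$ satisfies $\PP[k\leq Y\leq k']\geq\PP[k\leq\Bin(n,\mu/n)\leq k']$ for all integers $k,k'$ with $0\leq k\leq\mu\leq k'\leq n$. Pad with zero weights and let $n\to\infty$. For $Y^*\sim\Poi(\kappa)$ and $0\leq k\leq\kappa\leq k'$, we obtain
\[
\PP[k\leq Y\leq\kappa]\geq\PP[k\leq Y^*\leq\kappa]\qquad\text{and}\qquad\PP[Y>k']\leq\PP[Y^*>k'].
\]
Since $\lambda\geq1$, the function $\lambda^y\Ind{y\leq\kappa}$ is a nonnegative combination of the indicators $\Ind{k\leq y\leq\kappa}$. Similarly, $\lambda^y\Ind{y>\kappa}$ is a nonnegative combination of the indicators $\Ind{y>k'}$. Therefore,
\[
\frac{\PP[X>\kappa]}{\PP[X\leq\kappa]}
=\frac{\EE[\lambda^Y\Ind{Y>\kappa}]}{\EE[\lambda^Y\Ind{Y\leq\kappa}]}
\leq\frac{\EE[\lambda^{Y^*}\Ind{Y^*>\kappa}]}{\EE[\lambda^{Y^*}\Ind{Y^*\leq\kappa}]}
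=\frac{a(\lambda)}{1-a(\lambda)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}(ii)]
We replace the Bernoulli variables by Poisson variables one at a time. Steps 1 and 2 provide the two inequalities needed for a single replacement.

\emph{Step 1: a ratio bound.} Let $Y$ be a sum of finitely many independent Bernoulli and Poisson variables, with mean $\mu$ and law $(y_k)$. We claim that
\begin{equation}\label{eq:ratio}
\mu\,y_{k-1}\leq k\,y_k\qquad\text{for all integers }1\leq k\leq\mu .
\end{equation}
This is a quantitative form of Darroch's rule for the mode \cite{Darroch}, and we prove it by the extremal argument of \cite{Hoeffding}. A Poisson law is a limit of binomial laws with the same mean, so we may assume all summands are Bernoulli, with parameters $v_1,\dots,v_n$.

Among the maximisers of $\mu y_{k-1}-ky_k$ subject to $\sum_jv_j=\mu$, take one with the largest $\sum_jv_j^2$. The objective is symmetric and affine in each parameter. With $v_1+v_2$ and the other parameters fixed, it therefore has the form $\alpha+\beta v_1v_2$. Suppose $v_1\neq v_2$ both lie in $(0,1)$. If $\beta>0$, moving them together increases the objective. If $\beta\leq0$, moving them apart does not decrease it and increases $\sum_jv_j^2$. Both are impossible, so at this maximiser $Y=c+\Bin(n',v)$ for some integers $c,n'\geq0$ and $v\in(0,1)$.

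If $k\leq c$, then $y_{k-1}=0$ and we are done. Otherwise, $1\leq k-c\leq n'v$, so $n'-(k-c)\geq n'(1-v)$ and
\[
\frac{y_k}{y_{k-1}}=\frac{(n'-(k-c)+1)\,v}{(k-c)(1-v)}\geq\frac{n'v}{k-c}=\frac{\mu-c}{k-c}\geq\frac\mu k .
\]

\emph{Step 2: an integral bound.} For $w\in(0,1]$ and $\mu:=\kappa+1-w$, we claim that
\begin{equation}\label{eq:integral}
\int_0^w\lambda e^{-\lambda x}(1+x/\mu)^\kappa\,dx\leq g_\lambda(w).
\end{equation}
Let $\theta:=\lambda-1$ and $h(x):=e^{-x}(1+x/\mu)^\kappa$. The claim says that $\int_0^w(1+\theta w)e^{-\theta x}h(x)\,dx\leq w$. For $0\leq x\leq w$,
\[
1+\theta w\leq(1+\theta x)(1+\theta(w-x))\leq e^{\theta x}(1+\theta(w-x)).
\]
Also, $w=\int_0^w\bigl(h(x)-(w-x)h'(x)\bigr)dx$, since the integrand is the derivative of $-(w-x)h(x)$. So it suffices to show that
\[
\int_0^w(w-x)\bigl(-h'(x)-\theta h(x)\bigr)\,dx\geq0 .
\]
We have $-h'(x)-\theta h(x)=e^{-x}\mu^{-\kappa}(\mu+x)^{\kappa-1}\bigl((1-\theta)(\mu+x)-\kappa\bigr)$. Substituting $v=w-x$ turns the last integral into a positive multiple of $\int_0^1ve^v\varphi(v)\chi(v)\,dv$, where
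\[
\varphi(v):=(\kappa+1-v)^{\kappa-1}\,\Ind{v\leq w},\qquad\chi(v):=(1-\theta)(1-v)-\theta\kappa .
\]
The function $ve^v$ is a probability density on $[0,1]$ with mean $e-2$. Both $\varphi$ and $\chi$ are non-increasing, so Chebyshev's integral inequality gives $\EE[\varphi\chi]\geq\EE[\varphi]\,\EE[\chi]$ under this density. Here $\EE[\varphi]\geq0$ and, because $\theta\leq\theta\kappa\leq1/5$,
\[
\EE[\chi]=(1-\theta)(3-e)-\theta\kappa\geq\tfrac45(3-e)-\tfrac15>0 .
\]
This proves \eqref{eq:integral}.

\emph{Step 3: replacement.} Lowering weights decreases $X$ stochastically, so assume $\sum_jw_j=\kappa+1$, and discard zero weights. Replace the summands $\Ber(g_\lambda(w_j))$ by independent $\Poi(\lambda w_j)$ variables in turn. Consider the step where $B\sim\Ber(g_\lambda(w))$ is replaced by $B'\sim\Poi(\lambda w)$.

Let $Z$ be the sum of the other current summands, with law $(z_k)$. It is the tilt of a variable as in Step 1 with mean $\mu=\kappa+1-w\geq\kappa$. By \eqref{eq:ratio}, $z_{k-1}\leq k z_k/(\lambda\mu)$ for $1\leq k\leq\kappa$. Iterating,
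\[
z_{\kappa-k}\leq z_\kappa\binom\kappa k\frac{k!}{(\lambda\mu)^k}\qquad\text{for }0\leq k\leq\kappa .
\]
Now use $\PP[B'>k]=\int_0^w\lambda e^{-\lambda x}(\lambda x)^k/k!\,dx$, the binomial theorem and \eqref{eq:integral}:
\begin{align*}
\PP[Z+B'>\kappa]-\PP[Z>\kappa]
&=\sum_{k=0}^\kappa z_{\kappa-k}\,\PP[B'>k]
\leq z_\kappa\int_0^w\lambda e^{-\lambda x}(1+x/\mu)^\kappa\,dx\\
&\leq z_\kappa\,g_\lambda(w)=\PP[Z+B>\kappa]-\PP[Z>\kappa].
\end{align*}
No replacement increases the probability of exceeding $\kappa$, and the final sum is $\Poi((\kappa+1)\lambda)$. Hence $\PP[X>\kappa]\geq1-b(\lambda)$.
\end{proof}

\section{Constructing Scattered Tests}\label{app:tests}

For part (i), we arrange that long lists have large images. H\aa stad \cite{Hastad} uses a property of this kind for the repeated clause--variable game. Ours follows from the chain-rule argument behind Shearer's inequality. Logarithms in this appendix are to base $2$.

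\begin{proof}[Proof of Proposition~\ref{prop:tests}(i)]
For some $c>0$, it is $\NP$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a $c$ fraction of the clauses. This holds even when each clause has three distinct variables and each variable occurs five times \cite{Feige}.

Consider the following two-prover game. The first prover receives a uniformly random clause and answers with one of its seven satisfying assignments. The second receives the same clause with probability $1/2$, and a uniformly random variable of it otherwise. They win if the second answer is the restriction of the first. For a formula of the second kind, the value is at most $1-c/6$. By the parallel repetition theorem \cite{Raz}, the $R$-fold repeated game then has value at most $2^{-c'R}$, for an absolute constant $c'>0$.

The variables of our test are the pairs $(j,x)$, where $j\in[t]$ and $x$ is an $R$-tuple of clauses. The alphabet of $(j,x)$ is the set of $7^R$ answers to $x$. To draw a constraint, draw a question $y$ for the second prover, and then independent questions $x_1,\dots,x_t$ for the first prover conditioned on $y$. Set $u_j:=(j,x_j)$ and let $\psi_j$ be the restriction to $y$. For constant $R$ and $t$, this distribution is uniform on a multiset of polynomial size. A satisfiable formula gives a satisfiable test.

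Choose an integer $B$ with $\log B\geq\max\{4\log L,\,24t/\eta\}$, and then $R$ with $2^{-c'R}<\eta/(tB)^2$. Suppose that, for some lists, more than an $\eta$ fraction of the constraints are $L$-colliding.

Condition on $u_j=u$, where $\ell:=\log|F_u|>\log B$. Let $(X_1,\dots,X_R)$ be uniform on $F_u$, and let $e_k:=H(X_k\mid X_1,\dots,X_{k-1})\in[0,3]$ be the conditional entropies, so that $\sum_ke_k=\ell$. The set $I$ of coordinates in which $y$ is a whole clause is a uniformly random subset of $[R]$. The map $\psi_j$ retains those coordinates, so
\[
\log|\psi_j(F_u)|\geq H\bigl((X_k)_{k\in I}\bigr)\geq\sum_{k\in I}e_k .
\]
The last sum has mean $\ell/2$ and variance at most $3\ell/4$. By Chebyshev's inequality, it is at least $\ell/4\geq\log L$, except with probability $12/\ell\leq\eta/(2t)$.

A union bound over $j$ shows that, with probability greater than $\eta/2$, all $t$ lists have size at most $B$ and two images intersect. For some fixed pair $j\neq j'$, this happens with those two images with probability greater than $\eta/t^2$.

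Let the first prover answer $x$ with a random member of $F_{(j,x)}$. Let the second prover draw $x'$ conditioned on $y$ and answer with the restriction of a random member of $F_{(j',x')}$. A prover whose list is empty answers arbitrarily. They win with probability greater than $\eta/(tB)^2$, so the formula is not of the second kind.
\end{proof}

Parallel repetition raises the number of variables to a power, so it would lose the exponent in part (ii). The next argument keeps the variables unchanged and replaces long lists by representatives.

\begin{proof}[Proof of Proposition~\ref{prop:tests}(ii)]
We use Manurangsi's theorem \cite[Theorem 9]{Man}, whose instances are those of \cite[Definition 2]{Man}. Fix $t'\geq2$ and $\delta>0$, and consider $t'$-ary tests with one constraint $(\psi_{u,P})_{u\in P}$ for each $t'$-subset $P\subseteq U$. An assignment \emph{weakly satisfies} $P$ if $\psi_{u,P}(\sigma_u)=\psi_{u',P}(\sigma_{u'})$ for some distinct $u,u'\in P$. Under randomised Gap-ETH, no algorithm running in time $T(|U|)\,M^{o(|U|)}$ distinguishes satisfiable tests from those in which every assignment weakly satisfies less than a $\delta$ fraction of the sets $P$. As the hypothesis is the randomised one, this covers randomised algorithms.

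Take
\[
t':=3t-2,\qquad\gamma:=\frac\eta{tL^2},\qquad\delta:=\frac{\eta\gamma^2}{4L^2}.
\]
We may assume $d:=|U|\geq6t^2/\gamma^2$, since smaller instances can be solved in polynomial time. The new test has the same variables and alphabets. It has one constraint for each ordering of each $t$-subset $Q\subseteq U$, with maps
\[
\psi_{u,Q}(\sigma):=\bigl(\psi_{u,P}(\sigma)\bigr)_{P\supseteq Q,\ |P|=t'}\qquad(u\in Q).
\]
Its size is polynomial in the original size, and satisfiability is preserved. Suppose that, for some lists, more than an $\eta$ fraction of the new constraints are $L$-colliding. We find an assignment that weakly satisfies a $\delta$ fraction of the sets $P$.

Call $\sigma,\rho\in\Sigma_u$ \emph{close} if $\psi_{u,Q}(\sigma)=\psi_{u,Q}(\rho)$ for at least a $\gamma$ fraction of the $t$-sets $Q\ni u$. Let $F'_u\subseteq F_u$ be maximal subject to containing no two distinct close symbols. Every member of $F_u$ is then close to a member of $F'_u$.

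If $|F'_u|\geq L$, fix $L$ of its members. They have distinct images for all but a $\gamma L^2/2=\eta/(2t)$ fraction of the sets $Q\ni u$. By a union bound over the $t$ positions, more than an $\eta/2$ fraction of all sets $Q$ are colliding and have $|F'_u|<L$ for every $u\in Q$.

Fix such a $Q$. There are distinct $u,u'\in Q$ and symbols $\sigma\in F_u$, $\sigma'\in F_{u'}$ with $\psi_{u,Q}(\sigma)=\psi_{u',Q}(\sigma')$. Choose $\rho\in F'_u$ close to $\sigma$, and $\rho'\in F'_{u'}$ close to $\sigma'$. Draw independent uniform $(t-1)$-sets $D\subseteq U\setminus\{u\}$ and $D'\subseteq U\setminus\{u'\}$. With probability at least $\gamma^2$,
\begin{equation}\label{eq:close}
\psi_{u,D\cup\{u\}}(\rho)=\psi_{u,D\cup\{u\}}(\sigma)\qquad\text{and}\qquad
\psi_{u',D'\cup\{u'\}}(\rho')=\psi_{u',D'\cup\{u'\}}(\sigma').
\end{equation}
Each pairwise intersection of $Q$, $D$ and $D'$ has expected size at most $t^2/d$. So the three sets are pairwise disjoint, except with probability $3t^2/d\leq\gamma^2/2$. Conditioned on disjointness, $P:=Q\cup D\cup D'$ is a uniform $t'$-superset of $Q$, and \eqref{eq:close} holds with probability at least $\gamma^2/2$. When it holds,
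\[
\psi_{u,P}(\rho)=\psi_{u,P}(\sigma)=\psi_{u',P}(\sigma')=\psi_{u',P}(\rho'),
\]
because $P$ contains each of $D\cup\{u\}$, $Q$ and $D'\cup\{u'\}$.

A uniform superset of a uniform $Q$ is uniform. Hence at least an $\eta\gamma^2/4$ fraction of all sets $P$ contain distinct $u,u'$ such that $F'_u$ and $F'_{u'}$ have fewer than $L$ members and their images under $\psi_{u,P}$ and $\psi_{u',P}$ intersect. Assign to each $u$ an independent uniform member of $F'_u$, or any symbol if $F'_u$ is empty. The expected fraction of weakly satisfied sets is at least $\eta\gamma^2/(4L^2)=\delta$, as required.
\end{proof}

\end{document}
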